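# EXPONENTIAL LOWER BOUNDS FOR MINIMIZING AN ALMOST-CONVEX AND QUASI-CONCAVE FUNCTION FROM ITS VALUES AT VERTICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** *For $n\ge3$ and $m\ge4n$ we construct a polytope in $R^n$, given by at most $m$ inequalities, on which every method that evaluates the objective function only at vertices needs $\Omega(\lfloor m/2n\rfloor^{\lfloor n/3\rfloor})$ evaluations. This holds even for randomized methods and for increasing transforms of linear functions. For such functions $O(n^3\log m)$ comparisons suffice if a covering simplex is added to the constraints and infeasible basic points may be used. For almost-convex and quasi-concave functions defined only near the polytope, the same lower bound holds with constraints of polynomial encoding length. The polytopes in both lower bounds are degenerate.*

## 1. INTRODUCTION

This paper asks how many values of an almost-convex and quasi-concave function must be computed in order to minimize it over a known polytope. Nguyen Anh Tuan and Pham Canh Duong [9] gave a finite algorithm for this problem which only compares function values at basic points of the constraint system. Unlike the adjacent vertex methods studied by Martos [7], it works outside the feasible set, and its theory assumes that the function is defined on all of $R^n$. One would like to use feasible basic points only. One would also like to admit smaller domains, since several of the examples in [9] have them.

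We show that either improvement costs exponentially many evaluations in the worst case. No pivoting rule is assumed, and the method may jump freely among the vertices.

The closest earlier results concern linear functions. Cohen-Addad et al. [4] minimize an unknown linear function over a finite set with a number of comparisons polynomial in the dimension and the bit length of the points. They build on Kane, Lovett, Moran and Zhang [6], who also gave $N$ points in $R^3$ whose classification needs $\Omega(N)$ label and comparison queries. We borrow from [6] the idea of hiding one exceptional point in a fixed ordering. In $R^3$, however, the number of vertices is linear in the number of facets. Our contribution is to hide exponentially many vertices with $O(n)$ facets, by a variant of the deformed products of Amenta and Ziegler [2]. In particular, the bit length in [4] cannot be replaced by the number of constraints.

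Baligács, Disser and Mosis [3] recently proved a lower bound of $n^{\Omega(\log n)}$ queries for acyclic unique sink orientations of the cube. Their polytope is simple, but their orientations need not come from linear functions. Our bound is exponential and our orderings are linear, but our polytopes are not simple. For linear orderings this restriction cannot be avoided (Theorem 8).

Section 2 fixes the model. Section 3 contains the construction and the bound for functions on $R^n$ (Theorem 5). Section 4 treats smaller domains and short data (Theorem 7). Section 5 gives upper bounds, which match the order of Theorem 5 for $n=3,4,6$.

## 2. PRELIMINARIES

We study the problem

$$(P)\qquad \min\{f(x):x\in D\},\qquad D=\{x\in R^n:\langle a^j,x\rangle+b_j\le0,\ j=1,\dots,m\},$$

where $D$ is non-empty and bounded.

**Definition 1.** A function $f$ on a convex set $U$ is *almost-convex and quasi-concave* if, for $x,y\in U$ and $0<\alpha<1$,

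$$\min\{f(x),f(y)\}\le f(\alpha x+(1-\alpha)y)\le\max\{f(x),f(y)\},$$

and the second inequality is strict whenever $f(x)\ne f(y)$. The continuous functions of this kind form the class $\mathcal F(U)$. The functions $\varphi(\langle c,x\rangle)$, with $\varphi:R\to R$ continuous and strictly increasing, form a subclass $\mathcal L$ of $\mathcal F(R^n)$.

**Definition 2.** A *basic point* is the intersection of $n$ constraint hyperplanes with independent normals. A *basic method* may ask for the exact value of $f$ at any basic point in the domain of $f$. A *vertex method* may do so only at vertices of $D$. Both know the constraints, may be adaptive and randomized, and have unlimited computing power. A method *succeeds* if its output solves $(P)$.

It is convenient to work with cones.

**Definition 3.** A *frame* of dimension $n$ consists of a cone $C\subset R^{n+1}$ given by homogeneous linear inequalities, a sequence $z_1,\dots,z_L$ generating $C$, and linear forms $p,q$ such that

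$$p(z_l)=1\ \text{ for all } l,\qquad 0\le q(z_1)<\dots<q(z_L)\le1 .$$

Its polytope is $D=C\cap\{p=1\}=\operatorname{conv}\{z_1,\dots,z_L\}$. We identify the hyperplane $\{p=1\}$ with $R^n$.

**Definition 4.** Numbers $t_1,\dots,t_L$ have *pattern $u$* if $t_u$ is smaller than all the others and the others increase strictly with their index. An index $u$ of a frame is *hidden* if $c(z_1),\dots,c(z_L)$ have pattern $u$ for some linear form $c$.

**Definition 5.** A *sweep* is a continuous, piecewise linear family $\ell_t$, $0\le t\le T$, of linear forms such that each function $t\mapsto\ell_t(z_l)$ is non-increasing, is positive at $0$ and negative at $T$, and has exactly one zero $t_l$. An index $u$ is *weakly hidden* if the zeros of some sweep have pattern $u$.

Both lower bounds come from the following fact.

**Theorem 1.** *Let $D$ be the polytope of a frame.*

*a) If $N$ indices are hidden, then every vertex method making at most $Q$ evaluations succeeds with probability at most $(Q+1)/N$ on some $f\in\mathcal L$.*

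*b) If $N$ indices are weakly hidden, then there is an open convex set $U\supset D$ such that the same holds for basic methods and the class $\mathcal F(U)$.*

*Proof.* a) Let $u$ be hidden by $c$. Composing $c$ with a suitable strictly increasing piecewise linear function gives $f_u\in\mathcal L$ with

$$f_u(z_u)=0,\qquad f_u(z_l)=l\quad(l\ne u).\tag{1}$$

Its only minimizer on $D$ is $z_u$.

Every vertex of $D$ is one of the $z_l$. Fix the random choices of the method and give the answer $l$ at each $z_l$; these are the values of an increasing transform of $q$. At most $Q+1$ points are evaluated or returned. If $z_u$ is not among them, then by (1) the run on $f_u$ is the same, and it fails. Averaging over the random choices and the $N$ indices proves a).

b) Take a sweep with pattern $u$ and replace $\ell_t$ by $\ell_t-\beta tp$. For small $\beta>0$ the pattern is unchanged, and now $\ell_t(x)$ decreases strictly from a positive to a negative value for every $x\in D$. This property is expressed by finitely many strict linear inequalities in $x$, coming from the endpoints and breakpoints of the sweep. So it holds on an open convex neighbourhood of $D$ in $\{p=1\}$. Choose one such neighbourhood $U$ for all $N$ indices, small enough to contain no infeasible basic point.

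For $x\in U$ let $g(x)$ be the zero of $t\mapsto\ell_t(x)$. Then $g(x)-t$ has the sign of $\ell_t(x)$. Hence $g$ is continuous, and its lower and upper level sets are convex. If $g(x)<g(y)=t$, then $\ell_t$ is negative on the open segment from $x$ to $y$, so $g<t$ there. Thus $g\in\mathcal F(U)$.

The form $\ell_{g(z_u)}$ vanishes at $z_u$ and is positive at the other generators, so $z_u$ is the only minimizer of $g$ on $D$. An increasing transform of $g$ satisfies (1). Since the basic points in $U$ are vertices of $D$, the argument of a) applies. ∎

## 3. FUNCTIONS DEFINED ON THE WHOLE SPACE

### 3.1. Problem setting

Let a frame $(C;z_1,\dots,z_L;p,q)$ and an integer $r\ge2$ be given. We want a new frame with $r$ times as many hidden indices, at the price of three dimensions and $O(r)$ inequalities.

The new generators will form $2r+1$ deformed copies of the old ones, together with two extra points. The first $r$ copies carry the hidden indices. The other copies keep the number of inequalities small. The difficulty is to make the order of all these points independent of the place of the minimizer.

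### 3.2. Theoretical background

Put $K=8r^2$ and $M=5K$. Take any numbers $H_1,\dots,H_{2r+1}$ with

$$H_{2r+1}\ge M,\qquad H_\nu\ge MH_{\nu+1}\quad(1\le\nu\le2r),\tag{2}$$

and write $B_i=H_{r+1+i}$ for $0\le i\le r$. Let $\tau_0=1$ and, for $1\le i\le r$,

$$\kappa_i=\frac{\tau_{i-1}}{H_i-B_{i-1}},\qquad \tau_i=\kappa_i(H_i-B_i),\qquad \sigma_i(z)=p(z)+\kappa_iq(z).$$

Since $1\le\tau_i/\tau_{i-1}\le(1-1/M)^{-1}$, we have

$$1\le\tau_i\le2,\qquad 1/H_i\le\kappa_i\le1,\qquad 1\le\sigma_i(z_l)\le2.\tag{3}$$

In $R^3$, with coordinates $y=(y_1,y_2,y_3)$, take the vectors

$$e_i=(1,\ i-1,\ H_i-B_{i-1}),\qquad e_i'=(1,\ i,\ B_i-H_i).$$

Define a chain of points $J_0,A_1,J_1,\dots,A_r,J_r$, depending linearly on $z$, by

$$J_0=(0,0,B_0p-q),\qquad A_i=J_{i-1}+\sigma_ie_i,\qquad J_i=A_i+\sigma_ie_i'.\tag{4}$$

By induction on $i$, their third coordinates are

$$(A_i)_3=H_ip,\qquad (J_i)_3=B_ip-\tau_iq.\tag{5}$$

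Let $\Delta_i=\operatorname{conv}\{0,e_i,e_i+e_i'\}$ and $\Gamma=\{y:y_1=0,\ y_2\ge0,\ y_3\ge0\}$. The new cone is

$$C'=\{(z,y):z\in C,\ y\in S(z)\},\qquad S(z)=J_0(z)+\sum_{i=1}^r\sigma_i(z)\Delta_i+\Gamma .$$

Write $(V_1,\dots,V_{2r+1})=(A_1,\dots,A_r,J_0,\dots,J_r)$ and put

$$w_0=(0;0,0,1),\qquad w_{\nu,l}=(z_l;V_\nu(z_l)),\qquad w_\infty=(0;0,1,0).$$

We call $w_{\nu,1},\dots,w_{\nu,L}$ *block $\nu$*. The *standard order* is $w_0$, block $1$, …, block $2r+1$, $w_\infty$. Forms in $z$ are also regarded as forms in $(z,y)$; they vanish at $w_0$ and $w_\infty$.

**Theorem 2.** *The set $C'$ is the cone generated by $w_0$, $w_\infty$ and the $w_{\nu,l}$. It is described by the inequalities of $C$ and at most $4r+2$ further ones.*

*Proof.* We first show that, for any $\sigma_1,\dots,\sigma_r\ge0$ and any starting point $J_0$, the chain defined by the recursion (4) satisfies

$$J_0+\sum_i\sigma_i\Delta_i+\Gamma=\operatorname{conv}\{V_1,\dots,V_{2r+1}\}+\Gamma.\tag{6}$$

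The right side is contained in the left. So it suffices to show that every linear form $\psi$ which is non-negative on $\Gamma$ attains its minimum over the left side at a point of the chain. If $\psi\ge0$ on all the $\Delta_i$, this point is $J_0$. Otherwise let $j$ be the largest index with $\min_{\Delta_j}\psi<0$. Then $\psi(v)<0$ for $v=e_j$ or for $v=(e_j+e_j')/2$.

Let $i<j$. The vectors $v$, $e_i'$ and $(e_i+e_i')/2$ all have first coordinate $1$. The second coordinate is at least $j-1$ for $v$, and at most $i\le j-1$ for the other two. For the third coordinates, (2) gives

$$B_i-H_i\le\tfrac12(B_i-B_{i-1})\le\tfrac12(B_j-B_{j-1})\le H_j-B_{j-1}.$$

Hence $v-e_i'$ and $v-(e_i+e_i')/2$ lie in $\Gamma$. It follows that $\psi(e_i')<0$ and $\psi(e_i+e_i')<0$. Thus $\psi$ is minimized on $\Delta_i$ at $e_i+e_i'$ for $i<j$, and at $0$ for $i>j$. Its minimum over the sum is attained at $A_j$ or $J_j$, which proves (6).

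For positive $\sigma_i$, the normal fan of the polyhedron (6) is the common refinement of the normal fans of $\Gamma$ and the $\Delta_i$. So its inner facet normals $\psi$ do not depend on the $\sigma_i$. By (6), its homogenization is a cone over a 3-polytope with at most $2r+3$ vertices. Euler's formula bounds the number of facets by $2(2r+3)-4=4r+2$. For $z\in C\setminus\{0\}$ the set $S(z)$ is therefore given by at most $4r+2$ inequalities

$$\psi(y)\ge\psi(J_0(z))+\sum_i\sigma_i(z)\min_{\Delta_i}\psi,\tag{7}$$

which are linear in $(z,y)$. For $z=0$ they describe the recession cone $\Gamma=S(0)$.

So $C'$ is a convex cone, and it contains the listed points. Conversely, if $z=\sum\lambda_lz_l$ with $\lambda_l\ge0$, then $(z;V_\nu(z))=\sum\lambda_lw_{\nu,l}$. By (6), the listed points generate $C'$. ∎

For $1\le j\le r$ define

$$\psi_j(y)=2y_2-(2j-1)y_1,\qquad d_j(z,y)=\psi_j(y-A_j(z)).$$

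**Theorem 3.** *The following statements hold.*

*a) Along block $\nu$, the coordinate $y_3$ is non-increasing and lies in $[H_\nu/2,H_\nu]$. It equals $H_\nu$ if $\nu\le r$.*

*b) The form $d_j$ vanishes at $w_0$ and on block $j$, and $d_j(w_\infty)=2$. On each block $\nu\ne j$ it lies in $[1,K-1]$ and satisfies*

$$d_j(w_{\nu,l+1})-d_j(w_{\nu,l})\ge\frac{q(z_{l+1})-q(z_l)}{H_j}.\tag{8}$$

*c) Suppose that, on each of some blocks, a form $G$ increases strictly and lies in $[1,K]$. Then $G/y_3$ increases strictly along the union of these blocks in the standard order.*

*d) For every $\varepsilon>0$ the forms*

$$q'=\varepsilon(p+q+y_2),\qquad p'=y_3+q'\tag{9}$$

*make $C'$ a frame, with generators $w/p'(w)$ in the standard order.*

*Proof.* a) This follows from (2), (3) and (5).

b) The values at $w_0$, $w_\infty$ and on block $j$ are immediate. We have

$$\psi_j(e_i)=2(i-j)-1,\qquad \psi_j(e_i')=2(i-j)+1 .$$

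So every step along the chain away from $A_j$, in either direction, increases $\psi_j$ by some $\sigma_i$ times an integer between $1$ and $2r-1$. The first step contributes $\sigma_j$, and there are at most $2r-1$ steps. Now (3) gives the bounds and (8).

c) Inside a block the claim follows from a). On block $\nu$ the ratio lies in $[1/H_\nu,2K/H_\nu]$, and $2K/H_\nu<1/H_{\nu+1}$.

d) By (3) and (4), $y_2$ is non-decreasing along each block and lies in $[0,2r^2]$. So c) applies to $G=p+q+y_2$. Hence $q'/p'$ increases strictly along the blocks, with values in $(0,1)$. It equals $0$ at $w_0$ and $1$ at $w_\infty$. ∎

**Theorem 4.** *The numbers $H_\nu$ and $\varepsilon$ can be chosen so that $(j,u)$ is hidden in the new frame whenever $1\le j\le r$ and $u$ is hidden in the old one.*

*Proof.* Take $\rho\in(0,1]$ not exceeding any difference $q(z_{l+1})-q(z_l)$. For each hidden $u$ take a form $c_u$ which hides it. After subtracting a multiple of $p$ and scaling, we may assume that

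$$c_u(z_u)=0,\qquad \eta\le c_u(z_l)<\rho\quad(l\ne u),$$

where $\eta\in(0,1]$ is independent of $u$. Put

$$H_{2r+1}=M,\qquad H_\nu=MH_{\nu+1}^2/\eta .\tag{10}$$

These numbers satisfy (2).

Fix $j$ and $u$, and let $G=d_j+c_u/H_j$. On a block $\nu\ne j$, each increment of $d_j$ is at least $\rho/H_j$ by (8), while $c_u/H_j$ varies by less than $\rho/H_j$. So $G$ increases strictly along the whole block, including position $u$, and lies in $[1,K]$. On block $j$ we have $G=c_u/H_j$. This vanishes at position $u$. On the other positions it increases strictly and lies in $[\eta/H_j,1/H_j]$.

Leave out $w_{j,u}$. By Theorem 3a), the ratio $G/y_3$ then increases strictly on each block $\nu$ and lies in

$$[\eta/H_\nu^2,\ 2K/H_\nu].$$

By (10) these intervals are disjoint and come in increasing order. At $w_{j,u}$ and at $w_0$ the ratio is zero.

Let $c'=G-\delta p$ with $\delta>0$ small. Then $c'/y_3$ is negative at $w_{j,u}$, zero at $w_0$, and positive and strictly increasing along the remaining points of the blocks. As $\varepsilon\to0$, the ratio $c'/p'$ tends to $c'/y_3$ at all these points, while at $w_\infty$ it equals $2/\varepsilon$. So $c'$ hides $(j,u)$ for all small $\varepsilon$. There are finitely many pairs $(j,u)$, so one $\varepsilon$ serves for all of them. ∎

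### 3.3. CONSTRUCTION 1

Let $n\ge3$ and $m\ge4n$. Put

$$k=\lfloor n/3\rfloor,\qquad r=\Big\lfloor \frac m{2n}\Big\rfloor,\qquad N(n,m)=r^k .$$

**Initialization.** Let $C$ be the non-negative orthant of $R^{n-3k+1}$, generated by the unit vectors $z_l$. Let $p(z_l)=1$ and $q(z_l)=(l-1)/2$.

**Iteration $i$ $(i=1,\dots,k)$.** Choose $H_\nu$ and $\varepsilon$ by Theorem 4, and replace the current frame by the frame of Theorem 3d).

**Theorem 5.** *For $n\ge3$ and $m\ge4n$ there is a polytope in $R^n$, given by at most $m$ inequalities, with the following property. Every vertex method making at most $Q$ evaluations succeeds with probability at most $(Q+1)/N(n,m)$ on some $f\in\mathcal L$.*

*Proof.* In the initial frame, index $1$ is hidden by $q$. The final frame has dimension $n$ and, by Theorem 4, at least $r^k$ hidden indices. By Theorem 2 the number of its inequalities is at most

$$n-3k+1+k(4r+2)\le n+4kr\le n+\tfrac23m\le m .$$

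Apply Theorem 1a). ∎

**Notes.**

1) Already for $m=4n$ the bound is $2^{\lfloor n/3\rfloor}$. By the Upper Bound Theorem [8], there are at most $2\binom m{\lfloor n/2\rfloor}$ vertices. So for $m\ge4n$ the worst-case cost of the best vertex method is $2^{\Theta(n\log(m/n))}$, as is that of complete enumeration.

2) The numbers (10) are very long. In view of the upper bound of [4], exponentially long data are necessary for an exponential lower bound in the class $\mathcal L$.

## 4. FUNCTIONS DEFINED NEAR THE CONSTRAINT SET

On a smaller domain the level hyperplanes of $f$ may turn. We use this freedom in place of the rapid growth in (10).

**Theorem 6.** *Let $H_\nu$ satisfy (2) and let $\varepsilon>0$. If $1\le j\le r$ and $u$ is weakly hidden in the old frame, then $(j,u)$ is weakly hidden in the new one.*

*Proof.* Let $\ell_t$, $0\le t\le T$, be a sweep with pattern $u$. Choose $t^*<T$ after $t_u$ and before all the other zeros. Put

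$$h=y_3-H_jp+H_jd_j .$$

By Theorem 3, $h$ vanishes on block $j$ and is positive at every other generator. On a block $\nu<j$,

$$\frac{d_j}{h}=\Big(H_j+\frac{H_\nu-H_j}{d_j}\Big)^{-1}<\frac1{H_j}.\tag{11}$$

On the blocks $\nu>j$ and at $w_\infty$ we have $d_j/h\ge1/H_j$. Choose $\mu\in(0,1/H_j)$ larger than all the values of $d_j/h$ in (11), and let $E=d_j-\mu h$. Then $E$ is negative at the generators before block $j$, zero on that block, and positive after it.

For $\delta\ge0$, join the following five paths of forms:

1. $d_j+h+\delta\ell_t$, for $0\le t\le t^*$;
2. $d_j-sh+\delta\ell_{t^*}$, for $-1\le s\le\mu$;
3. $E+\delta\ell_t$, for $t^*\le t\le T$;
4. $E+\delta\ell_T-sy_3$, for $0\le s\le s_1$;
5. $E+\delta\ell_T-s_1y_3-sp'$, for $0\le s\le s_2$.

Here $s_1$ and $s_2$ are fixed and large. The resulting path is continuous, piecewise linear, and non-increasing at every generator.

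First let $\delta=0$, and consider the generators outside block $j$.

On path 2 the value at $w_0$ changes sign at $s=0$. The values on the blocks $\nu<j$ change sign at $s=d_j/h>0$. The quotient $(H_\nu-H_j)/d_j$ decreases strictly along block $\nu$ and lies in $[H_\nu/(2K),H_\nu]$. By (2) and (11), these sign changes occur in the standard order.

On path 4 the values on the blocks $\nu>j$ change sign at

$$s=\frac E{y_3}=\frac{(1-\mu H_j)d_j+\mu H_jp}{y_3}-\mu .$$

Since $0<\mu H_j<1$, Theorem 3c) applies to the numerator of the last fraction. So the order is again the standard one. Finally, the value at $w_\infty$ changes sign on path 5.

All these zeros are distinct, and each lies in the interior of a path on which the value in question decreases strictly. Hence for small $\delta>0$ each generator outside block $j$ still has exactly one zero, and the order of these zeros is unchanged.

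Fix such a $\delta$. At $w_{j,l}$ the value is $\delta\ell_t(z_l)$ on paths 1 and 3. It is a non-zero constant on path 2, and it is negative on paths 4 and 5. So $w_{j,u}$ has its zero on path 1, before every other generator. The rest of block $j$ have their zeros on path 3, in the standard order. The path is therefore a sweep with pattern $(j,u)$. ∎

**CONSTRUCTION 2.** Proceed as in Construction 1, but take $H_\nu=M^{2r+2-\nu}$ and $\varepsilon=1$ in every iteration.

**Theorem 7.** *For $n\ge3$ and $m\ge4n$ there are a polytope $D\subset R^n$, given by at most $m$ rational inequalities of encoding length polynomial in $m$, and an open convex set $U\supset D$ with the following property. Every basic method making at most $Q$ evaluations succeeds with probability at most $(Q+1)/N(n,m)$ on some $f\in\mathcal F(U)$.*

*Proof.* In the initial frame, index $1$ is weakly hidden by the sweep $q+(1-t)p$, $0\le t\le3$. By Theorem 6, the final frame has at least $r^k$ weakly hidden indices. The inequalities are counted as in Theorem 5, and Theorem 1b) gives the lower bound.

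It remains to bound the data. Each normal $\psi$ in (7) may be taken as a cross product of two of the vectors $e_i$, $e_i'$, $e_i+e_i'$ $(1\le i\le r)$, $(0,1,0)$ and $(0,0,1)$. Thus (7) is an inequality in $y_1,y_2,y_3,p,q$ whose rational coefficients have length polynomial in $r$ and are the same in every iteration. By (9), the coefficients of $p$ and $q$ are always multiples of $1/2$ in $[0,2^k]$. The final form $p$ has coefficient $1$ at the last variable. Eliminating that variable by the equation $p=1$ keeps the length polynomial. ∎

The set $U$ contains no infeasible basic point, so the methods in Theorem 7 are in effect vertex methods. What is gained over Theorem 5 is that the constraints are short.

## 5. UPPER BOUNDS

We first show that the infeasible points used in [9] can give an exponential saving. The proof combines halving with certificates, in the manner of [5] and [4, Section 3]. The certificate is a min-cone in the sense of [9]. Only comparisons are counted, not running time.

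**Theorem 8.** *Let $f\in\mathcal L$, and suppose that $n+1$ of the constraints define a simplex containing $D$ in its interior. Then a deterministic basic method solves $(P)$ with $O(n^3\log m)$ comparisons. If $D$ is a simple $n$-polytope, the same bound is attained by a vertex method, and the simplex is not needed.*

*Proof.* Let $X$ be the set of basic points, so that $|X|\le m^n$. Each $c\in R^n$ determines a table of the signs of $\langle c,x-x'\rangle$ for $x,x'\in X$. An arrangement of $s$ hyperplanes in $R^n$ has at most $(2s+1)^n$ faces. So the logarithm of the number of tables is $O(n^2\log m)$. Let $W$ be the set of tables consistent with the answers received so far, and repeat the following step.

a) Suppose that for some pair no sign is shared by more than $n|W|/(n+1)$ tables. Compare this pair. Then $|W|$ is multiplied by at most $n/(n+1)$.

b) Otherwise every pair has a dominant sign, which fails in fewer than $|W|/(n+1)$ tables. Any $n+1$ dominant signs hold together in some table, and each defines a convex set of vectors $c$. By Helly's theorem, some $c^*$ has all the dominant signs.

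Let $v$ be a vertex minimizing $\langle c^*,x\rangle$ on $D$. By linear programming duality, some $n$ independent constraints active at $v$ define a simplicial cone containing $D$ on which $v$ is still a minimizer. The edges of this cone leave the simplex at basic points $x^1,\dots,x^n$ different from $v$. Compare each of them with $v$. If $f(x^i)\ge f(v)$ for all $i$, then $v$ solves $(P)$. If not, an answer differs from the dominant sign, and $|W|$ is multiplied by less than $1/(n+1)$.

The true table always stays in $W$. So there are $O(n^3\log m)$ steps a), costing one comparison each, and $O(n^2\log m)$ steps b), costing $n$ each.

If $D$ is simple, let $X$ be its vertex set and let $x^1,\dots,x^n$ be the neighbours of $v$. ∎

Adding a covering simplex does not change the vertices of $D$. So Theorems 5 and 8 separate the two kinds of method on the same problems.

The last bound uses the sampling idea of Aldous [1].

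**Theorem 9.** *For fixed $n\ge3$, a randomized vertex method solves $(P)$ for every $f\in\mathcal F(D)$ with an expected number $O(m^{\lfloor(n-1)/2\rfloor})$ of evaluations.*

*Proof.* We may assume that $D$ is not a point. By the Upper Bound Theorem [8], $D$ has $e=O(m^{\lfloor n/2\rfloor})$ edges. The same theorem, applied to vertex figures, bounds every degree by $O(m^{\lfloor(n-1)/2\rfloor})$.

Draw $s=\lceil\sqrt e\rceil$ vertices independently, with probabilities proportional to their degrees, and start at the best one, $v$. Evaluate all neighbours of the current vertex, move to a strictly better one, and repeat as long as possible. By quasi-concavity the last vertex is a local minimizer. By almost-convexity it is a global one.

Order the $2e$ incident vertex–edge pairs by the value at the vertex. The expected total degree of the vertices strictly better than $v$ is at most

$$\sum_{i=1}^{2e}\Big(1-\frac i{2e}\Big)^s\le\frac{2e}{s+1}.$$

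So the expected cost is $O(\sqrt e+m^{\lfloor(n-1)/2\rfloor})$. This is the stated bound, because $\lfloor n/2\rfloor\le2\lfloor(n-1)/2\rfloor$ for $n\ge3$. ∎

For fixed $n$, the worst-case cost of the best randomized vertex method on $\mathcal L$ thus lies between $\Omega(m^{\lfloor n/3\rfloor})$ and $O(m^{\lfloor(n-1)/2\rfloor})$. The first cases are listed below.

| Dimension $n$ | Lower bound (Theorem 5) | Upper bound (Theorem 9) |
|---|---|---|
| 3 | $m$ | $m$ |
| 4 | $m$ | $m$ |
| 5 | $m$ | $m^2$ |
| 6 | $m^2$ | $m^2$ |
| 7 | $m^2$ | $m^3$ |

We have not determined the exact exponent for $n=5$ or for $n\ge7$.
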